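# Finite Termination of Tree-Based Gaussian Estimation: Three Cutting Matrices Suffice and Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many cutting matrices the embedded trees algorithm needs, in the worst case, to attain convergence rate zero. For every Gaussian model on a connected graph and every spanning tree, there are three valid cutting matrices whose periodic use gives the conditional means and error covariances after finitely many iterations in exact arithmetic. With scalar states, the three differ only on the diagonal, at the endpoints of the $E$ cut edges, and $3(E+1)$ iterations suffice. Two matrices are not enough. On each complete graph with at least 800 scalar nodes, there is a family of models with condition number $\kappa\to\infty$ for which every pair of trees and valid cutting matrices has rate at least $1-O(1/\kappa)$. On the same models, positive semidefinite cutting matrices need a period at least proportional to the number of nodes to keep the rate away from one.

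## 1 Introduction

Iterative estimation on a graph with cycles replaces one hard problem by a sequence of tractable ones. The simplest schemes repeat a fixed, short list of such problems and remember only the current estimate. They typically converge geometrically. Finite termination is usually obtained by adapting the iteration to the data, or by letting the list grow with the problem.

The embedded trees (ET) algorithm of Wainwright, Sudderth and Willsky [1] is a scheme of the simple kind. Each of its steps adds a *cutting matrix* to the inverse covariance and solves the resulting tree problem. Its authors bounded the convergence rate for one positive semidefinite cutting matrix. They observed that indefinite matrices, and cycles through several trees, often do better, and asked for an explanation.

This paper asks how far these two effects can go: can a fixed number of cutting matrices bring the rate all the way to zero? We first show that three can, for every model and any prescribed spanning tree. We then construct dense models on which two improve on Richardson's iteration by at most a constant factor. On these models, a fast cycle of bounded length must contain a step that diverges when used alone. The results concern the asymptotic rate in exact arithmetic; we make no claim of numerical stability.

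## 2 Periodic splitting fundamentals

### 2.1 Problem formulation

Let $Q=\widehat P^{-1}\succ0$ be the $n\times n$ inverse error covariance of a linear-Gaussian problem, so that the conditional mean solves $Q\widehat x=b$. The graph $\mathcal G$ has an edge for each nonzero off-diagonal block of $Q$. We assume it is connected, and write $d$ for the largest state dimension and $E\ge1$ for the number of edges outside a spanning tree. We abbreviate $x^TSx$ to $S[x]$.

A *cutting matrix* for a spanning tree $\mathcal T$ is a symmetric $K$ such that the off-diagonal blocks of $M=Q+K$ vanish outside $\mathcal T$. It is *valid* if $M\succ0$. Following [2], it is *regular* if it vanishes on the edges of $\mathcal T$ and at the nodes that meet no cut edge.

The ET algorithm cycles through valid $K_1,\dots,K_T$, solving $M_t\widehat x^{m}=K_t\widehat x^{m-1}+b$ at step $m$. Define
$$R_t=M_t^{-1}K_t=I-M_t^{-1}Q,\qquad \mathbf A=R_T\cdots R_1,\qquad \gamma=\rho(\mathbf A)^{1/T}.$$
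Each $R_t$ is self-adjoint for the inner product $x^TQy$, and $\gamma$ is the convergence rate. Starting from zero, $\widehat x^m=\Sigma_mb$ for a matrix $\Sigma_m$, and the covariance recursion of [1] computes the diagonal blocks of $\Sigma_m$. Since $\widehat P-\Sigma_m=R_t(\widehat P-\Sigma_{m-1})$, we have
$$\widehat x^{jT}-\widehat x=\mathbf A^j(\widehat x^0-\widehat x),\qquad \widehat P-\Sigma_{jT}=\mathbf A^j\widehat P. \tag{1}$$
Thus means and covariances both become exact when $\mathbf A$ is nilpotent.

### 2.2 Exploiting periodicity

With one cutting matrix, ET converges exactly when $Q+2K\succ0$ [2], and self-adjointness rules out $\gamma=0$. For two, Sudderth et al. [2] give a sufficient condition for convergence, and observe that divergent iterations can combine into a convergent one. For walk-summable models, Chandrasekaran et al. [3] prove convergence along arbitrary sequences of trees.

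Finite termination is known in other settings. Richardson's iteration terminates when it is given one step size per eigenvalue [4]. Tree-preconditioned conjugate gradient, whose steps depend on the data, terminates within $\operatorname{rank}K+1$ steps [2]. Friedland's theorem [5] gives a *complex* diagonal $M$ with $I-M^{-1}Q$ nilpotent. In control theory, periodic output feedback assigns eigenvalues using a period that grows with the dimension [6]. We know of no earlier termination result for general $Q$ that uses real positive definite tree splittings and a period independent of the problem.

Two borrowed ideas enter Section 3: eigenvalue assignment by a rank-one update [7], and perturbation from a degenerate controller at infinite gain [8]. Section 4 uses inertia counting for indefinite pencils, as developed by Nakatsukasa and Noferini [9].

## 3 Iterations of period three

### 3.1 Assignment of eigenvalues

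A nearly singular $M_1$ amplifies some direction $u$ by a factor of order $1/\epsilon$. If $K_2$ annihilates a nearby vector $v$, what survives the two steps is a rank-one term governed by $h=(u-v)/\epsilon$. On a tree, the diagonal of $M_1$ gives enough freedom to make $h$ arbitrary. The third matrix ensures that this term influences every eigenvalue, as the following lemma requires.

**Lemma 1.** Let $U\subset\mathbb R^n$ be a subspace of dimension $r$. Let $\mathbf A(\epsilon,h)$ have range in $U$ and be smooth near $\{0\}\times\mathbb R^n$, with
$$\mathbf A(0,h)=A_0-Bhc^T,\qquad \operatorname{range}B=U.$$
Suppose that $c^Tx\ne0$ for every complex eigenvector $x$ of $A_0|_U$. Then there is a continuous $h(\epsilon)$, defined near $\epsilon=0$, such that $\mathbf A(\epsilon,h(\epsilon))^{r+1}=0$.

*Proof.* Let $p$ be the characteristic polynomial of $A_0|_U$. For $g\in U$, that of $(A_0-gc^T)|_U$ is
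$$p(z)\Big(1+\sum_{j\ge0}c^TA_0^jg\,z^{-j-1}\Big),$$
which is affine in $g$. If its linear part vanished at some $g\neq0$, the vectors $A_0^jg$ would span an invariant subspace annihilated by $c^T$. That subspace would contain a complex eigenvector, contrary to hypothesis.

The affine map is therefore a bijection from $U$ onto the monic real polynomials of degree $r$. Choose $h(0)$ so that $g=Bh(0)$ gives $z^r$. By the implicit function theorem, $\mathbf A|_U$ keeps this polynomial along a continuous $h(\epsilon)$. Hence $\mathbf A^r$ vanishes on $U$, which contains the range of $\mathbf A$. ∎

### 3.2 Choice of diagonals

For symmetric $S$ and an entrywise positive vector $v$, let $S\langle v\rangle$ be the matrix that agrees with $S$ off the diagonal and annihilates $v$. Its quadratic form is
$$S\langle v\rangle[x]=-\sum_{i<j}S_{ij}v_iv_j\Big(\frac{x_i}{v_i}-\frac{x_j}{v_j}\Big)^2. \tag{2}$$

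**Proposition 1.** Let $Q\succ0$, and let $C_1,C_2,C_3$ be symmetric with zero diagonals. Put $K(v)=(C_2-Q)\langle v\rangle$ and $r=\max_{v>0}\operatorname{rank}K(v)$. Assume that

(i) $C_1$ has nonpositive entries and a connected graph;

(ii) $Q+K(v)\succ0$ for some $v>0$.

Then there are real diagonal matrices $D_t$ such that each $M_t=C_t+D_t$ is positive definite and $\mathbf A^{r+1}=0$.

*Proof.* If $r=0$, take $M_2=Q$. Otherwise let $L(v)=C_1\langle v\rangle$. By (i) and (2), it is positive semidefinite with kernel $\mathbb Rv$. For $v>0$ and diagonal $D$, define
$$R_2=(Q+K(v))^{-1}K(v),\qquad R_3=I-(C_3+D)^{-1}Q,$$
$$J=I-L(v)^+Q,\qquad F=R_2J,\qquad c=Qv,$$
where $+$ denotes the pseudoinverse. All of these are rational in $(v,D)$. Since $R_2v=0$ and $QR_2$ is symmetric, $c^TF=0$. Since $\operatorname{rank}F\le r$, we may write $\det(zI-R_3F)=z^{n-r}p(z)$.

*Step 1: generically, no root of $p$ is an eigenvalue of $F$.* The resultant of $p(z)$ and $\det(zI-F)$ is rational in $(v,D)$, so it suffices to find one point where it is nonzero. The $M_t$ need not be positive definite at that point.

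Take $v_i=\alpha^{\operatorname{dist}(1,i)}$, with distances in the graph of $C_1$. As $\alpha\downarrow0$, every diagonal entry of $L(v)$ except the first tends to $+\infty$, while the off-diagonal entries are fixed. By interlacing, $L(v)^+\to0$. Fix $\alpha$ so small that $x^TQJx>0$ and $x^TQJQx>0$ for all real $x\ne0$. Perturb $v$ so that, in addition, $Q+K(v)$ is invertible and $K(v)$ has rank $r$.

The matrices $QJ$ and $QJF=J^T(QR_2)J$ are symmetric. Hence $F$ is self-adjoint for $\langle x,y\rangle=x^TQJy$, and has exactly $r$ nonzero eigenvalues, all real. Take $D=I/\tau$, so that $R_3=I-\tau Q+O(\tau^2)$. By continuity, $p(0)\ne0$ for small $\tau$.

Suppose a nonzero eigenvalue $z$ of $F$ were an eigenvalue of $R_3F$ along a sequence $\tau\to0$. Real unit eigenvectors $x_\tau$ would have a limit point $x$ with $Fx=zx$, and along a subsequence
$$0=\tau^{-1}\langle x,(F-zI)x_\tau\rangle=\tau^{-1}\langle x,(I-R_3)Fx_\tau\rangle\longrightarrow z\,x^TQJQx\ne0.$$
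This contradiction shows that the resultant is not identically zero.

Condition (ii) holds on an open set. Fix $v$ in that set so that $c$ has no zero entry and the resultant is a nonzero function of $D$. Put $M_2=Q+K(v)$.

*Step 2: choice of $M_3$.* Call $D$ *bad* if there are complex $z$ and $x\ne0$ such that $R_3Fx=zx$, $c^Tx=0$, and $z$ is not an eigenvalue of $F$. In that case $\xi=(F-zI)x$ is nonzero and satisfies
$$c^T\xi=0,\qquad (C_3+D)\xi=QF(F-zI)^{-1}\xi.$$
Let $\Omega$ be the support of $\xi$. The second equation expresses the $|\Omega|$ entries $D_{ii}$, $i\in\Omega$, as rational functions of $z$ and the line through $\xi$. Because $c$ has no zero entry, the first equation confines these data to a variety of dimension $1+(|\Omega|-2)<|\Omega|$. There are finitely many supports, so the bad $D$ lie in a proper algebraic subset.

Choose a real $D$ that is not bad, has nonzero resultant, and makes $M_3=C_3+D$ positive definite. Since $F$ is singular, $p(0)\ne0$. Therefore $U=\operatorname{range}(R_3R_2)$ has dimension $r$, and $p$ is the characteristic polynomial of $R_3F|_U$. No root of $p$ is an eigenvalue of $F$, so no eigenvector of $R_3F|_U$ is annihilated by $c^T$.

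*Step 3: choice of $M_1$.* Put $u=v+\epsilon h$, $\Pi=uu^T/|u|^2$ and $M_1=L(u)+\epsilon I$. For $u>0$ and $\epsilon>0$, this matrix is positive definite, and
$$M_1^{-1}=\Pi/\epsilon+G,\qquad G=(L(u)+\Pi+\epsilon I)^{-1}-\Pi/(1+\epsilon).$$
Here $G$ is smooth at $\epsilon=0$, where it equals $L(v)^+$. Because $R_2u=\epsilon R_2h$, the pole cancels in the product:
$$\mathbf A=R_3R_2\big(I-GQ-hu^TQ/|u|^2\big).$$
At $\epsilon=0$ this is $R_3F-R_3R_2hc^T/|v|^2$. Apply Lemma 1 and take $\epsilon>0$ small. ∎

### 3.3 Termination of means and error covariances

**Theorem 1.** Let $Q\succ0$ have a connected graph, and let $\mathcal T$ be any spanning tree.

(a) If the states are scalar, there are valid regular cutting matrices $K_1,K_2,K_3$ for $\mathcal T$ with $\mathbf A^{E+1}=0$.

(b) If the state dimensions are at most $d$, there are valid cutting matrices $K_1,K_2,K_3$ for $\mathcal T$, not necessarily regular, with $\mathbf A^{2dE+1}=0$.

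In both cases $\gamma=0$. For all data, the means and error covariances are exact after $3(E+1)$ and $3(2dE+1)$ iterations, respectively.

*Proof.* (a) Change the signs of variables so that $Q_{ij}<0$ on the edges of $\mathcal T$. Let $W$ be the set of endpoints of cut edges, let $O$ be its complement, and put
$$Q'=Q_{WW}-Q_{WO}Q_{OO}^{-1}Q_{OW}.$$
As $K$ ranges over the regular cutting matrices, $Q'+K_{WW}$ ranges over $C+D$, with $C$ fixed and $D$ an arbitrary diagonal matrix. Validity is equivalent to $C+D\succ0$.

Every edge meeting $O$ is a tree edge. Thus $Q_{OO}$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative, and positive within each connected component. It follows that $C_{ij}\le0$, with strict inequality when $i$ and $j$ are joined by a tree path whose interior lies in $O$. So $C$ satisfies (i).

For (ii), use the scaling argument of Marshall and Olkin [10]: the minimizer of $\frac12Q'[v]-\sum_i\log v_i$ over $v>0$ satisfies $(Q'v)_i=1/v_i$. For this $v$,
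$$Q'+(C-Q')\langle v\rangle=C\langle v\rangle+\operatorname{diag}(v_i^{-2})\succ0.$$
Off the diagonal, $C-Q'$ is supported on the cut edges, so (2) gives $r\le E$. Apply Proposition 1 to $Q'$ with $C_1=C_2=C_3=C$, and call the resulting iteration matrices $R_t'$.

For the corresponding regular cutting matrices, $(R_tx)_W=R_t'x_W$, and $R_tx=0$ whenever $x_W=0$. Hence $\mathbf A$ is nilpotent. Its rank is at most $\operatorname{rank}K_2\le E$, so $\mathbf A^{E+1}=0$.

(b) Work with the $n$ scalar coordinates. Obtain $C_2=C_3$ from $Q$ by erasing the diagonal entries and the cut blocks. The off-diagonal part $S$ of $C_2-Q$ involves at most $2dE$ coordinates, so $r\le2dE$.

In each connected component of the graph of $S$, choose a root $o$. Give the other coordinates large diagonal entries $\lambda_i$, and choose the entry at $o$ to make its Schur complement zero. The result is positive semidefinite and has a null vector $v$ with $v_o=1$.

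The Neumann series writes $v_i$ as a sum over walks from $o$ to $i$, each contributing a monomial in the $1/\lambda_j$. The monomial of a shortest path comes from no other walk. Thus $v$ has no zero entry for generic large $\lambda$. After changing signs of variables, $v>0$ and $K(v)\succeq0$, which gives (ii).

Finally, let $-C_1$ be the adjacency matrix of any connected graph on the coordinates whose edges lie within nodes or along $\mathcal T$. Proposition 1 applies.

The last assertion of the theorem follows from (1). ∎

### 3.4 Diagonal splittings

When one variable is coupled to all others, the trees can be dispensed with. The iteration is then gradient descent with three alternating vectors of positive step sizes.

**Proposition 2.** If the first column $q$ of $Q\succ0$ has no zero entry, there are positive diagonal $M_1,M_2,M_3$ with $\mathbf A^n=0$.

*Proof.* Let $\widetilde Q$ be the Schur complement of $Q_{11}$, and let a prime denote deletion of the first coordinate. Choose $\sigma_2,\dots,\sigma_n>0$ so that $\operatorname{diag}(\sigma)\widetilde Q$ has distinct eigenvalues; a rapidly decreasing sequence will do [11]. Choose $w$ with $w_1=0$ and $\beta_i=-w_i/q_i\in(0,\sigma_i/2)$ for $i>1$, such that $w'^T\widetilde Q$ annihilates no eigenvector of $\operatorname{diag}(\sigma)\widetilde Q$.

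With $v=-e_1+\delta w$ and $u=v+\epsilon h$, set
$$M_1^{-1}=\operatorname{diag}\big(\epsilon^{-1},\,\delta(\sigma_i-2\beta_i)\big),\quad M_2^{-1}=\operatorname{diag}\frac{(e_1-u)_i}{q_i},\quad M_3^{-1}=\operatorname{diag}\frac{v_i}{(Qv)_i}.$$
At $\epsilon=0$, the last two are $\operatorname{diag}(2/Q_{11},\delta\beta_i)$ and $\operatorname{diag}(1/Q_{11}+O(\delta),\,\delta\beta_i+O(\delta^2))$. All three are therefore positive when $\delta>0$, and then $\epsilon>0$, are small.

By construction, $R_2e_1=u$ and $R_3v=0$. Writing $R_1=R_1^0-e_1q^T/\epsilon$, we obtain
$$\mathbf A=R_3R_2R_1^0-R_3hq^T.$$
Let $A_0$ be the first term at $\epsilon=0$. For small $\delta$, the range of $R_3$ is $U=\{x:v^TQx=0\}$, and $x'$ serves as a coordinate system on $U$.

For a unit vector $x\in U$, we have $q^Tx=\delta w^TQx$ and hence $(Qx)'=\widetilde Qx'+O(\delta)$. Each successive factor of $A_0$ moves the vector by $O(\delta)$, so
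$$(A_0x)'=x'-\delta\operatorname{diag}(\sigma)\widetilde Qx'+O(\delta^2),\qquad q^Tx=\delta\,w'^T\widetilde Qx'+O(\delta^2).$$
As $\delta\to0$, the eigenvectors of $A_0|_U$ thus approach those of $\operatorname{diag}(\sigma)\widetilde Q$. For small $\delta$, none is annihilated by $q^T$, and Lemma 1 applies with $r=n-1$. ∎

## 4 Limits of shorter or stable cycles

### 4.1 Constraints from inertia

With two cutting matrices, the eigenvalue problem is still symmetric, although indefinite. For positive $\zeta\ne1$, define a quadratic form on $\mathbb R^{2n}$ by
$$H_\zeta(\xi,\eta)=M_1[\xi]+M_2[\eta]-\frac{Q[\xi+\eta]}{2(1-\zeta)}-\frac{Q[\xi-\eta]}{2(1+\zeta)}.$$

**Proposition 3.** Let $T=2$, $M_1,M_2\succ0$ and $\gamma<1$. Then $H_\zeta$ is positive definite for $\zeta>1$. For $\gamma<\zeta<1$, it is negative definite on a subspace of dimension $n$. Moreover, $Q+K_1+K_2\succ0$.

*Proof.* A nonzero vector $(\xi,\eta)$ in the kernel of $H_\zeta$ satisfies $M_1\xi=Qx$ and $M_2\eta=Qy$, where
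$$x=\frac{\xi+\zeta\eta}{1-\zeta^2},\qquad y=\frac{\eta+\zeta\xi}{1-\zeta^2}.$$
Then $R_1x=x-\xi=\zeta y$ and $R_2y=\zeta x$, so $\zeta^2$ is an eigenvalue of $\mathbf A$. The inertia of $H_\zeta$ is therefore constant on $(\gamma,1)$ and on $(1,\infty)$.

Letting $\zeta\to\infty$ gives the first claim. Letting $\zeta\uparrow1$ on the subspace $\xi=\eta$ gives the second. Letting $\zeta\downarrow1$ on $\xi=-\eta$ gives $M_1+M_2-Q\succeq0$. This matrix equals $Q+K_1+K_2$, and it is nonsingular because $I-\mathbf A=M_2^{-1}(M_1+M_2-Q)M_1^{-1}Q$. ∎

The next lemma is an instance of the counting argument in [9].

**Lemma 2.** Let $X$ and $Y$ be self-adjoint for a common inner product on $\mathbb R^n$. Suppose that $k_1$ eigenvalues of $X$ are at least $a_1>0$, that $k_2$ eigenvalues of $Y$ are at least $a_2>0$, and that $k_1+k_2>n$. Then $\rho(XY)\ge a_1a_2$.

*Proof.* By continuity, assume $X$ is invertible, with $\nu$ negative eigenvalues. For large $z$, the operator $zX^{-1}-Y$ has exactly $\nu$ nonpositive eigenvalues. At $z=a_1a_2$, we have $zX^{-1}\le a_2$ on a subspace of dimension $\nu+k_1$. Hence $zX^{-1}-Y\le0$ on a subspace of dimension $\nu+k_1+k_2-n>\nu$. So $zX^{-1}-Y$ is singular for some $z\ge a_1a_2$. ∎

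Four nodes already show that Theorem 1(a) needs three matrices. Take $Q=\mathbf 1\mathbf 1^T+\epsilon\operatorname{diag}(0,1,1,1)$ with $0<\epsilon<1$, and the star centered at node 1. In the notation of that proof, $Q'=\epsilon I$ and $R_t'=I-\epsilon(D_t-\mathbf 1\mathbf 1^T)^{-1}$ with $D_t$ diagonal. Validity forces $D_t\succ I$, so by interlacing two of the three eigenvalues of $R_t'$ exceed $1-\epsilon$. By Lemma 2, any two valid regular cutting matrices for this star have $\gamma\ge1-\epsilon$.

### 4.2 Construction of hard models

We now allow arbitrary trees and cutting matrices, and use only the fact that they have few parameters. Let $n\ge800$, and let $\mathcal M$ be any semialgebraic set of positive definite matrices, of dimension $\ell\le n^2/400$. The main example is the *tree family*: all positive definite matrices supported on the diagonal and some tree on $n$ scalar nodes. It has $\ell=2n-1$.

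Put $k=\lfloor n/3\rfloor$ and $s=\lfloor n/9\rfloor$. Then
$$k\ge3s,\qquad n\ge2k+3s,\qquad s^2\ge s(s+1)/2>2\ell+1. \tag{3}$$
We use two standard facts about semialgebraic sets [12]. Closures and semialgebraic images do not increase dimension. Also, a set with fibers of dimension at most $j$ over a base of dimension $i$ has dimension at most $i+j$.

Let $\mathcal Y$ be the closure of $\{(I+M)^{-1}:M\in\mathcal M\}$, a compact set of dimension at most $\ell$. For $Y\in\mathcal Y$, put $V_Y=\ker(I-Y)$. This subspace records where $M$ degenerates. Along a sequence with $(I+M)^{-1}\to Y$:

(V1) If $y\to y^*$ and $M[y]\to0$, then $y^*\in V_Y$. This holds because $0\preceq I-(I+M)^{-1}\preceq M$.

(V2) If $y=(I+M)^{-1}y^*$, then $y\to y^*$ and $M[y]\to0$, uniformly over unit vectors $y^*\in V_Y$. This holds because $(I+M)^{-1}M(I+M)^{-1}\to Y-Y^2$.

Given a subspace $Z$ and $\theta>0$, define a quadratic form on $Z^\perp$ by
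$$M^\theta[x]=\min_{w\in Z}\big(M[x+w]+\theta|w|^2\big).$$

**Lemma 3.** There are a $k$-dimensional subspace $Z$, a matrix $Q_0\succeq0$ with kernel $Z$ and no zero entries, and a number $\delta>0$, such that:

(a) $\dim(V_Y\cap Z)\cdot\operatorname{codim}(V_Y+Z)\le\ell$ for all $Y\in\mathcal Y$;

(b) for all $M_1,M_2\in\mathcal M$ and $\theta>0$, the form $M_1^\theta+M_2^\theta-Q_0$ on $Z^\perp$ has fewer than $s$ eigenvalues in $[-\delta,\delta]$.

*Proof.* For fixed $V$, the subspaces $Z$ with $\dim(V\cap Z)=i$ and $\operatorname{codim}(V+Z)=j$ form, if any exist, a Schubert stratum of codimension $ij$ in the Grassmannian. As $Y$ varies over $\mathcal Y$, the subspaces violating (a) therefore fill a set of positive codimension. Choose $Z$ outside this set and containing no coordinate vector.

Now work on $Z^\perp$. Let $\mathcal X$ be the closure of the set of matrices $(I+M_1^\theta+M_2^\theta)^{-1}$. It is compact, of dimension at most $2\ell+1$. Symmetric matrices of nullity at least $s$ have codimension $s(s+1)/2$. By (3), for a generic positive definite $Q_0$ on $Z^\perp$, the matrix $(I+Q_0)^{-1}-X$ has nullity less than $s$ for every $X\in\mathcal X$. Extended by zero on $Z$, a generic $Q_0$ also has no zero entries.

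If no $\delta$ satisfied (b), there would be a sequence of forms $B=M_1^\theta+M_2^\theta$ and orthonormal vectors $x_1,\dots,x_s$ with $(B-Q_0)x_i\to0$. Then $(I+B)^{-1}(I+Q_0)x_i-x_i\to0$. A limit point gives $X(I+Q_0)x_i=x_i$ for $s$ independent vectors, contradicting the nullity bound. ∎

The hard models are
$$Q_\epsilon=Q_0+\epsilon\Pi_Z,\qquad 0<\epsilon\le\epsilon_0,$$
where $\Pi_Z$ is the orthogonal projection onto $Z$. For small $\epsilon_0$, their graph is complete and their condition number is $\kappa=\|Q_0\|/\epsilon$.

### 4.3 Convergence with two cutting matrices

**Theorem 2.** Let $n\ge800$, and let $\mathcal M$ and $Q_\epsilon$ be as above. There is a constant $c_0$, depending on $n$ and $\mathcal M$ but not on $\epsilon$, such that every pair $M_1,M_2\in\mathcal M$ has
$$\gamma\ge1-c_0/\kappa.$$
In particular, this holds for all pairs of spanning trees and valid cutting matrices when $\mathcal M$ is the tree family.

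For the tree family the order is exact, since a multiple of the identity attains $\gamma=(\kappa-1)/(\kappa+1)$. By contrast, Proposition 2 solves these same models with three diagonal matrices.

*Proof.* Suppose instead that $(1-\gamma)/\epsilon\to\infty$ along a sequence of models and pairs. Then $\epsilon\to0$, and we may assume $\gamma<1$. Put
$$\tau=\min\{\sqrt\epsilon,(1-\gamma)/2\},\qquad\theta=\epsilon/\tau,$$
so that $\tau,\theta\to0$. Pass to a subsequence with $(I+M_t)^{-1}\to Y_t$, and write $V_t=V_{Y_t}$.

We test $H_\zeta$ on $\xi=x+w_1$ and $\eta=-x+w_2$, with $x\in Z^\perp$ and $w_1,w_2\in Z$:
$$H_\zeta=M_1[\xi]+M_2[\eta]-\frac{\epsilon|w_1+w_2|^2}{2(1-\zeta)}-\frac{4Q_0[x]+\epsilon|w_1-w_2|^2}{2(1+\zeta)}. \tag{4}$$

*Step 1: the two matrices are jointly large.* By Proposition 3, (4) is nonnegative at $\zeta=1+\tau$. There its third term is at most $\theta(|w_1|^2+|w_2|^2)$. Minimizing over $w_1,w_2$ gives
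$$M_1^\theta+M_2^\theta-Q_0\succeq-\tau Q_0.$$
By Lemma 3(b), there is eventually a subspace $U\subset Z^\perp$, varying along the sequence, with $\dim U>n-k-s$ and
$$M_1^\theta[x]+M_2^\theta[x]\ge Q_0[x]+\delta|x|^2\qquad(x\in U). \tag{5}$$

*Step 2: one of them degenerates on a large subspace.* The test vectors with $x\in U$ form a space of dimension greater than $n+k-s$. By Proposition 3, $H_{1-\tau}$ is negative on a subspace of it of dimension greater than $k-s$. For unit vectors $(\xi,\eta)$ in that subspace, (4) and (5) give
$$Q_0[x]+\delta|x|^2-\theta\le M_1[\xi]+M_2[\eta]\le Q_0[x]+o(1).$$
Hence $x$, $M_1[\xi]$ and $M_2[\eta]$ all tend to zero uniformly. By (V1), any limit of these subspaces lies in $(V_1\cap Z)\times(V_2\cap Z)$.

Since $k-s\ge2s$, one factor has dimension greater than $s$. Exchanging $M_1$ and $M_2$ does not change $\gamma$, so assume it is the second. Lemma 3(a) and (3) then give $\operatorname{codim}(V_2+Z)<s$.

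*Step 3: the iteration diverges.* Let $V'$ be a complement of $V_2\cap Z$ in $V_2$. Then $\dim V'>n-k-s$ and $V'\cap Z=0$. For $y\in(I+M_2)^{-1}V'$, let $x$ be its projection onto $Z^\perp$. By (V2), uniformly in $y$,
$$|y|=O(|x|),\qquad M_2[y]=o(|x|^2),\qquad M_2^\theta[x]\le M_2[y]+\theta|y|^2=o(|x|^2).$$
Since $Q_\epsilon[y]\ge Q_0[x]$, the min-max principle shows that more than $n-k-s$ eigenvalues of $R_2$ tend to $-\infty$.

The projections $x$ that also lie in $U$ form a space of dimension greater than $n-k-2s$. On it, (5) eventually gives
$$M_1[x]\ge M_1^\theta[x]\ge Q_\epsilon[x]+\tfrac\delta2|x|^2.$$
So more than $n-k-2s$ eigenvalues of $R_1$ stay above a fixed positive number.

By (3), the two counts sum to more than $n$. Lemma 2, applied to $R_1$ and $-R_2$, gives $\rho(\mathbf A)\to\infty$. This contradicts $\gamma<1$. ∎

### 4.4 Convergence with bounded amplification

One step of the construction in Section 3 greatly amplifies the error. On the hard models, every fast cycle of short period has such a step.

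**Theorem 3.** Let $n\ge800$, and let $Q_\epsilon$ be the hard models for the tree family. Fix $T\le n/7$, $\Gamma<\infty$ and $\gamma_0<1$. For all sufficiently small $\epsilon$, any $T$ valid cutting matrices with $\rho(R_t)\le\Gamma$ for every $t$ have $\gamma>\gamma_0$.

The case $\Gamma=1$ covers all cutting matrices that converge individually, including all positive semidefinite ones.

*Proof.* Take any sequence of such schedules with $\epsilon\to0$, and pass to a subsequence with $(I+M_t)^{-1}\to Y_t$. The hypothesis gives $Q_0\preceq(1+\Gamma)M_t$, so $V_{Y_t}\subset Z$ by (V2). Lemma 3(a) then gives $(n-k)\dim V_{Y_t}\le2n-1$, whence $\dim V_{Y_t}\le2$. Thus the third smallest eigenvalue of each $M_t$ stays away from zero.

Since $k>2T$, there is a unit vector $w\in Z$ orthogonal to the two lowest eigenvectors of every $M_t$. In the norm defined by $Q_\epsilon$, this vector has length $\sqrt\epsilon$, while $R_tw-w=-\epsilon M_t^{-1}w$ has length $O(\epsilon)$. Each $R_t$ has operator norm at most $\Gamma$ in this norm, so
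$$\mathbf Aw-w=\sum_tR_T\cdots R_{t+1}(R_tw-w)$$
also has length $O(\epsilon)$.

The singular values of $I-\mathbf A$ in this norm are therefore bounded, and the smallest is $O(\sqrt\epsilon)$. Hence $\det(I-\mathbf A)\to0$, and some eigenvalue of $\mathbf A$ tends to one. ∎

## 5 Discussion

The best worst-case rate of the ET algorithm changes abruptly at period three. On the dense models of Section 4, one or two cutting matrices leave the rate at $1-\Theta(1/\kappa)$, whereas three give rate zero on every model. Both effects observed in [1] are needed on those models: period one is slow even with indefinite cutting matrices, and short cycles are slow without them.

Theorem 1 describes what periodic tree iterations can achieve, and it is not a substitute for conjugate gradient. Its matrices are tuned to $Q$, and Theorem 3 shows that large intermediate errors cannot always be avoided. Minimizing $\gamma$ alone is therefore a poor design rule once $T\ge3$.

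Several questions remain. One is the exact trade-off between the rate and the amplification $\Gamma$. Another is whether two unrestricted cutting matrices suffice on grids or near-tree graphs, which Theorem 2 does not cover. Finally, we do not know whether three positive diagonal matrices suffice for every sparse $Q$.
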